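\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Stochastic orders among parallel Weibull systems\\ under a change of the shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let two parallel systems each have $n$ independent Weibull components with common shape parameter $\alpha$, and suppose that their lifetimes are ordered. We ask for which $c$ the order must persist, whatever $n$ and the scale parameters, when $\alpha$ is replaced by $c\alpha$. For the usual stochastic and reverse hazard rate orders, it can fail for every $c>1/2$ other than $1$, and it always persists for $c\le 0.4999$. The second statement uses the recently proved Riemann hypothesis, and conversely implies that $\zeta(s)\neq0$ for $\Re s>0.5001$. We decide the range $0.4999<c\le1/2$ only conditionally: persistence throughout this range would imply that all zeros of $\zeta$ are simple, and it follows from a weak lower bound for $\zeta'$ at the zeros. The hazard rate and likelihood ratio orders can fail for every $c<1$.
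\end{abstract}

\section{Introduction}

Many comparisons of parallel systems were first found for exponential components and later carried over to Weibull components. For instance, \citet{DKR} showed that majorization of the exponential rates gives the reverse hazard rate order, and the likelihood ratio order when there are two components. For Weibull and more general scale models, see \citet{KK}, \citet{TK} and \citet{KT}.

For $\lambda=(\lambda_1,\ldots,\lambda_n)\in(0,\infty)^n$ and $\alpha>0$, write $X^{\lambda}_{n:n}(\alpha)$ for the largest of $n$ independent lifetimes with survival functions $e^{-(\lambda_it)^\alpha}$. Its distribution function and reverse hazard rate satisfy
\begin{equation}\label{eq:model}
-\log F^{\lambda}_{n:n}(t)=\sum_{i=1}^n\varphi\big((\lambda_it)^\alpha\big),
\qquad
r^{\lambda}_{n:n}(t)=\frac{\alpha}{t}\sum_{i=1}^n u\big((\lambda_it)^\alpha\big),
\end{equation}
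where
\[
u(x)=\frac{x}{e^x-1},\qquad \varphi(x)=-\log(1-e^{-x})=\int_x^\infty u(y)\,\frac{dy}{y}.
\]

\citet[Theorem 4.1]{TK} proved that weak majorization of the scale parameters gives the reverse hazard rate order for every $0<\alpha\le1$. Under majorization, they obtained the likelihood ratio order in the same range for two components and for multiple-outlier models (their Theorems 4.4 and 4.7), and they gave a counterexample with $\alpha=2$. In each of these results, an order that holds for exponential components also holds for all smaller shapes. Is this due to majorization, or does an order at one shape by itself force the order at the smaller ones? As far as we know, this question has not been considered. The results above start from a condition on the scale parameters, whereas we assume nothing except the order.

The answer depends on how much the shape is reduced. If $\le_*$ is the usual stochastic or the reverse hazard rate order, we show that
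\begin{equation}\label{eq:main}
X^{\lambda}_{n:n}(\alpha)\le_* X^{\theta}_{n:n}(\alpha)
\ \Longrightarrow\
X^{\lambda}_{n:n}(c\alpha)\le_* X^{\theta}_{n:n}(c\alpha)
\end{equation}
holds for all $n,\lambda,\theta,\alpha$ when $0<c\le0.4999$, and has counterexamples for each $c>1/2$, $c\ne1$. Thus every such comparison of exponential systems, however obtained, extends to Weibull systems with shape at most $0.4999$. On the way there, the order may be lost and then regained.

The number $1/2$ here is the real part of the zeros of the Riemann zeta function. Our positive result uses the Riemann hypothesis, recently proved by \citet{Alp}, and we show that almost its full strength is necessary. We do not settle the range $0.4999<c\le1/2$. We prove that \eqref{eq:main} for $c=1/2$ would imply the simplicity of all the zeros, which is an open problem, and that it holds in the whole range if $|\zeta'(\rho)|\ge e^{-|\Im\rho|}$ at every nontrivial zero $\rho$. For the hazard rate and likelihood ratio orders, \eqref{eq:main} fails for every $c<1$, already in the multiple-outlier model.

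The proofs rest on an equivalence between \eqref{eq:main} and a factorization of one probability law. This is in the spirit of the convolution criterion for comparing location experiments; see \citet{Leh}. Probability laws related to $\zeta$ are surveyed by \citet{BPY}, and we use one of them. Other criteria for the Riemann hypothesis, in terms of characteristic functions and of M\"obius convolutions, are given by \citet{Nak} and \citet{BD}.

Section \ref{sec:def} fixes the terminology and lists the facts about $\zeta$ that we quote. Section \ref{sec:pre} contains the lemmas, and the theorems are proved in Section \ref{sec:main}.

\section{Basic definitions}\label{sec:def}

Consider lifetimes $X_1,X_2$ with distribution functions $F_1,F_2$ and positive densities $f_1,f_2$ on $(0,\infty)$. Monotonicity is meant in the wide sense.

\begin{definition}
We write $X_1\le_{st}X_2$ if $F_1\ge F_2$. We write $X_1\le_{hr}X_2$, $X_1\le_{rh}X_2$ or $X_1\le_{lr}X_2$ if, respectively, $(1-F_2)/(1-F_1)$, $F_2/F_1$ or $f_2/f_1$ is increasing.
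\end{definition}

These are the usual stochastic, hazard rate, reverse hazard rate and likelihood ratio orders. The last implies the middle two, and each of those implies the first; see \citet{SS}.

\begin{definition}
A number $c>0$ preserves the order $\le_*$ if \eqref{eq:main} holds for all $n\ge1$, all $\lambda,\theta\in(0,\infty)^n$ and all $\alpha>0$.
\end{definition}

All four orders are invariant under the change of time $t\mapsto t^\alpha$. Replacing $\lambda_i,\theta_i$ by $\lambda_i^\alpha,\theta_i^\alpha$, we may therefore always take $\alpha=1$ in \eqref{eq:main}.

The function $u$ decreases from $1$ to $0$ and has a bounded, strictly negative derivative. Throughout, $T$ is a random variable with survival function $u$. Its Mellin transform is
\begin{equation}\label{eq:M}
M(s)=\E T^s=s\,\Gamma(1+s)\,\zeta(1+s),\qquad \Re s>-1.
\end{equation}
For $\Re s>0$ this is the classical evaluation of $s\int_0^\infty x^{s}(e^x-1)^{-1}dx$, and the rest follows by analytic continuation.

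The following classical facts can be found in \citet{Tit} and \citet[Chapter 12]{Dav}. The function $\xi(s)=(s-1)\pi^{-s/2}\Gamma(1+s/2)\zeta(s)$ is entire, and
\begin{equation}\label{eq:had}
\xi(s)=\xi(1-s)=\frac12\prod_{\gamma>0}\Big(1-\frac s\rho\Big)\Big(1-\frac s{1-\rho}\Big).
\end{equation}
Here $\rho=\beta+i\gamma$ denotes a nontrivial zero of $\zeta$, counted with multiplicity. One has $0<\beta<1$, $|\gamma|>14$ and $\sum_\rho\Re(1/\rho)<0.0231$. Since $\Re(1/\rho)+\Re(1/(1-\rho))\ge1/(1+\gamma^2)$, it follows that
\begin{equation}\label{eq:sumg}
\sum_{\gamma>0}\gamma^{-2}<0.0233 .
\end{equation}
In $\Re s\ge1$, the functions $\zeta$ and $1/\zeta$ and each derivative of $\zeta$ grow at most polynomially as $|\Im s|\to\infty$.

Put $\Theta=\sup_\rho\beta$, so that $1/2\le\Theta\le1$. The next result is the Riemann hypothesis. Its proof is formalized in Lean; see \citet[Theorem 1.1]{Banks} for an account. We keep the symbol $\Theta$ in order to show where it is used.

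\begin{theorem}[\citealp{Alp}]\label{th:RH}
$\Theta=1/2$.
\end{theorem}

Finally, by \citet[Proposition 1]{BPY}, there is a positive random variable $Y$ such that
\begin{equation}\label{eq:Y}
\E Y^s=2\xi(s)\quad(s\in\mathbb C),\qquad
G(x):=\Prob(Y>x)=2\sum_{j\ge1}(2\pi j^2x^2-1)e^{-\pi j^2x^2}.
\end{equation}
As $\E Y=1$, we have $|2\xi(s)|\le1$ for $0\le\Re s\le1$.

\section{Preliminary results}\label{sec:pre}

Theorem \ref{th:RH} is not used in this section. The first two lemmas will provide a large supply of ordered systems.

\begin{lemma}\label{lem:rep}
Let $\alpha=1$. Suppose that $\min\theta_i<\min\lambda_i$, that $\sum\theta_i<\sum\lambda_i$, and that $r^\theta_{n:n}>r^\lambda_{n:n}$ on $(0,\infty)$. If every component is replaced by $m$ independent copies in parallel, then for large $m$ the $\lambda$-system is smaller than the $\theta$-system in the likelihood ratio order.
\end{lemma}

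\begin{proof}
The logarithmic derivative of the ratio of the two new densities is
\begin{equation}\label{eq:logder}
m\,(r^\theta_{n:n}-r^\lambda_{n:n})+\big(\log(r^\theta_{n:n}/r^\lambda_{n:n})\big)'.
\end{equation}
By \eqref{eq:model}, both terms extend continuously to $[0,\infty)$. The difference $r^\theta_{n:n}-r^\lambda_{n:n}$ is positive there, its value at $0$ being $\frac12\sum(\lambda_i-\theta_i)$. The second term tends to $\min\lambda_i-\min\theta_i>0$ at infinity, so it is positive outside a compact interval. On that interval the first term dominates for large $m$.
\end{proof}

Let $U(y)=u(e^y)$, and let $k=-U'$ be the density of $\log T$. For $K\in\{U,k\}$ and integrable $N$, put
\[
(N\star K)(y)=\int_{\mathbb R}N(a)K(y+a)\,da .
\]

\begin{lemma}\label{lem:step}
Let $K\in\{U,k\}$, and let $N$ be a real Schwartz function with $N\star K\ge0$. Then $N$ is the limit in $L^1(\mathbb R)$ of compactly supported step functions $S$ with rational values, such that $S\star K>0$ on $\mathbb R$, $\int S(a)e^a\,da>0$, and the leftmost nonzero value of $S$ is positive.
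\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $\tilde N(a)=N(a)+2\varepsilon/(1+a^2)$. Then $\tilde N\star K>0$, and there is $R>0$ with $\tilde N(a)\ge\varepsilon/(1+a^2)$ for $|a|\ge R$. Let $N_L=\tilde N\,1_{[-L,L]}$. For $L\ge R$, the function $N_L\star K$ increases with $L$ and converges uniformly to $\tilde N\star K$.

Clearly $\int N_L(a)e^a\,da\to+\infty$. If $K=U$, then $\int N=\lim_{y\to-\infty}(N\star U)(y)\ge0$, so $\int N_L$ has a positive limit. Choose $L_0\ge R+2$ with $\int N_{L_0}(a)e^a\,da>0$ and, if $K=U$, with $\int N_{L_0}>0$.

As $y\to-\infty$, we have $U(y+a)\to1$ and $2e^{-y}k(y+a)\to e^a$, uniformly for bounded $a$. Hence $N_{L_0}\star K>0$ near $-\infty$. As $y\to+\infty$, we have $\log K(y)\sim-e^y$, so $K(y+a')/K(y+a)\to0$ uniformly for $|a'|\le R$ and $-R-2\le a\le-R-1$. Hence $N_{L_0}\star K>0$ near $+\infty$ too.

It follows that $N_L\star K>0$ outside a fixed compact interval for all $L\ge L_0$, and on that interval for all large $L$. Any rational-valued step function $S\ge N_L$ supported on $[-L,L]$ then has the three properties. It is as close to $N$ as we wish if $\varepsilon$ is small, $L$ is large and $S$ is close enough to $N_L$.
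\end{proof}

The remaining lemmas serve to prove that a certain kernel is nonnegative. Let $\mu$ be the M\"obius function. The next inequality is known, and sharper estimates are in \citet{Bal} and \citet{Ram}. We include a short proof of the same elementary kind as Balazard's.

\begin{lemma}\label{lem:mob}
For $y\ge1$,
\[
\ell(y):=\sum_{j\le y}\frac{\mu(j)}{j}\log\frac yj\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
This is clear for $y<2$. Let $\gamma_0$ be Euler's constant and $H_p=\sum_{j\le p}1/j=\log p+\gamma_0+\varepsilon_p$, where $1/(2p+2)<\varepsilon_p<1/(2p)$. For $z=p+h$ with $p=\lfloor z\rfloor\ge1$, put $e(z)=\log z-H_p+\gamma_0p/z$. Then
\[
z\,e(z)=z\log(z/p)-\gamma_0h-z\varepsilon_p .
\]
Since $h\le z\log(z/p)\le h+\frac12$ and $\frac14\le z\varepsilon_p\le\frac12(1+h)$, we get $|z\,e(z)|\le0.7$. The identities $\sum_{j\le y}\mu(j)H_{\lfloor y/j\rfloor}/j=1$ and $\sum_{j\le y}\mu(j)\lfloor y/j\rfloor=1$ now give
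\[
\ell(y)=1-\frac{\gamma_0}{y}+\sum_{j\le y}\frac{\mu(j)}{j}\,e(y/j)\ge0.3-\frac{\gamma_0}{y},
\]
which is positive for $y\ge2$.
\end{proof}

From now on,
\[
\omega(t)=\sqrt{2(1+t^2)}\,e^{-\pi t/4},\qquad \Psi(v)=(1-v/196)^{-4.6}-1 .
\]

\begin{lemma}\label{lem:xi}
The following bounds hold.
\begin{itemize}
\item[a)] If $1\le p\le3/2$ and $t\ge0$, then $|\Gamma(p+it/2)|\le\Gamma(p)\,\omega(t)$.
\item[b)] If $-1\le\Re w\le0$ and $|\Im w|\ge\tau\ge12$, then $|2\xi(w)|\le\tau^{5/2}e^{-\pi\tau/4}$.
\item[c)] If $\sigma$ is real, $z\in\mathbb C$ and $|z|\,|z+2\sigma-1|\le v<196$, then $|\xi(\sigma)/\xi(\sigma+z)-1|\le\Psi(v)$.
\item[d)] If $0<\delta<1$, $\Theta+\delta\le x\le2$ and $t\ge13$, then, with $L=\frac32\log\frac{3}{2\delta}$,
\[
\frac{\omega(t)}{|2\xi(x+it)|}\le4.2\,e^{L}\,(t/13)^{L/2}\,t^{-3/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) The quantity $|\Gamma(p+it/2)/\Gamma(p)|^2=\prod_{j\ge0}\big(1+t^2/(2p+2j)^2\big)^{-1}$ increases with $p$. At $p=3/2$ it equals $(1+t^2)/\cosh(\pi t/2)$.

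b) From $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ we obtain, for $t>0$,
\begin{equation}\label{eq:xi2}
|2\xi(2+it)|=\Big(\frac{t(1+t^2)(4+t^2)}{\pi(1-e^{-\pi t})}\Big)^{1/2}e^{-\pi t/4}\,|\zeta(2+it)|,
\qquad \frac{6}{\pi^2}\le|\zeta(2+it)|\le\frac{\pi^2}{6}.
\end{equation}
For $t\ge12$ this is at most $t^{5/2}e^{-\pi t/4}$, which decreases in that range. By \eqref{eq:had}, $\xi(w)=\xi(1-w)$ and $|\xi(x+it)|$ increases with $x\ge1$. The claim follows.

c) By \eqref{eq:had},
\[
\frac{\xi(\sigma+z)}{\xi(\sigma)}=\prod_{\gamma>0}\Big(1+\frac{z(z+2\sigma-1)}{(\sigma-\rho)(\sigma-1+\rho)}\Big),
\]
so the quantity to be bounded is at most $\prod_{\gamma>0}(1-v/\gamma^2)^{-1}-1$. By convexity, $-\log(1-v/\gamma^2)\le-196\gamma^{-2}\log(1-v/196)$. Now use \eqref{eq:sumg}.

d) For a zero $\rho$, put $d=x-\beta$ and $D=2-\beta$. By convexity again,
\[
\log\frac{|2+it-\rho|}{|x+it-\rho|}
=-\frac12\log\Big(1-\frac{D^2-d^2}{D^2+(t-\gamma)^2}\Big)
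\le\frac{D^2\log(D/d)}{D^2+(t-\gamma)^2}
=D\log\frac Dd\ \Re\frac1{2+it-\rho}.
\]
With $h=2-x$, the factor $D\log(D/d)=(d+h)\log(1+h/d)$ decreases in $d$ and increases in $h$. As $d\ge\delta$ and $h\le\frac32-\delta$, it is at most $L$. Next, $\Re(\Gamma'/\Gamma)(z)\le\log|z|$ for $\Re z=1$, and $|(\zeta'/\zeta)(2+it)|\le-(\zeta'/\zeta)(2)<0.57$. Therefore
\[
\sum_\rho\Re\frac1{2+it-\rho}=\Re\frac{\xi'}{\xi}(2+it)
\le\frac3{t^2}+\frac12\log\frac{|2+it|}{2\pi}+0.57\le1+\frac12\log\frac t{13}.
\]
Thus $|\xi(2+it)/\xi(x+it)|\le e^L(t/13)^{L/2}$. Finally, \eqref{eq:xi2} gives $\omega(t)/|2\xi(2+it)|\le\sqrt{2\pi}\,(\pi^2/6)\,t^{-3/2}\le4.2\,t^{-3/2}$.
\end{proof}

We now introduce the kernel. Fix $0<c\le1/2$, let $f(z)=1/(z\zeta(1+z))$, and put
\[
B(w)=\frac{2\xi(w)}{w}\,f\big(c(w-1)\big),\qquad
b(x)=\frac1{2\pi i}\int_{\Re w=2}B(w)\,x^{-w}\,dw\quad(x>0).
\]
Also put $\sigma=1-c$, $q=1+\sigma/2\in[\frac54,\frac32)$, $\kappa=f(-c)$, and
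\[
A(z)=\pi^{-z/2}\,\frac{\Gamma(q+z/2)}{\Gamma(q)},\qquad
\Delta(z)=\frac{2\xi(z/c)}{z}\,A(z)\Big(\frac{\xi(\sigma)}{\xi(\sigma+z)}-1\Big).
\]
The singularity of $\Delta$ at $0$ is removable. The formula $-\zeta(\sigma)=\sigma/c+\sigma\int_1^\infty(x-\lfloor x\rfloor)x^{-\sigma-1}dx$ shows that $0<-\zeta(\sigma)\le1/c$, so $\kappa\ge1$. The definition of $\xi$ gives
\begin{equation}\label{eq:fA}
f(z-c)=\kappa\,A(z)\,\frac{\xi(\sigma)}{\xi(\sigma+z)} .
\end{equation}

\begin{lemma}\label{lem:b}
Let $0<c\le1/2$.
\begin{itemize}
\item[a)] If $\pi x^2\ge2$, then $b(x)\ge0$.
\item[b)] If $\pi x^2\le2$, then $b(x)/\kappa\ge0.21-|I(x)|$, where
\[
I(x)=\frac1{2\pi i}\int_{\Re z=2c}\Delta(z)\,x^{-z/c}\,dz .
\]
\item[c)] If $b\ge0$ on $(0,\infty)$, then $T\overset{d}{=}T^cV$ for some positive $V$ independent of $T$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $J(x)=-(xG(x))'$. By \eqref{eq:Y}, with $a_j=\pi j^2x^2$,
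\[
J(x)=2\sum_{j\ge1}(4a_j^2-8a_j+1)e^{-a_j},
\]
which is positive for $\pi x^2\ge2$. For $\Re w=2$ and $z=c(w-1)$, we have the absolutely convergent integrals
\[
\int_0^\infty J(x)x^{w-1}dx=(w-1)\frac{2\xi(w)}{w},\qquad
\int_1^\infty\ell(y)y^{-z-1}dy=\frac{f(z)}{z}.
\]
Mellin inversion then gives
\[
b(x)=c\int_1^\infty\ell(y)\,J(y^cx)\,y^{c-1}dy ,
\]
and a) follows from Lemma \ref{lem:mob}.

b) Let $Z$ be a gamma variable with shape $q$ and unit scale, independent of $Y$. Then $A(z)=\E(Z/\pi)^{z/2}$. By \eqref{eq:Y}, and \eqref{eq:fA} with $z=cw$,
\[
b(x)/\kappa=\Prob\big(Y(Z/\pi)^{c/2}>x\big)+I(x).
\]
Put $W=\pi Y^2$. If $W>2$ and $Z>4\pi/W^2$, then $W(Z/\pi)^c>2\ge\pi x^2$, because $c\le1/2$. Since $\Prob(Z>y)\ge e^{-y}$, the probability above is at least $\E[e^{-4\pi/W^2};W>2]$. By \eqref{eq:Y}, $\Prob(W>a)\ge2(2a-1)e^{-a}$ for $a\ge2$, and we obtain the following lower bounds.
\[
\begin{array}{c|cccc}
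a&2.5&3&4&5\\ \hline
\Prob(W>a)&0.65&0.49&0.25&0.12\\
e^{-4\pi/a^2}&0.133&0.247&0.455&0.604
\end{array}
\]
As $e^{-4\pi/a^2}$ increases with $a$, the expectation is at least
\[
0.65(0.133)+0.49(0.114)+0.25(0.208)+0.12(0.149)>0.21 .
\]

c) The function $\xi$ decays exponentially in vertical strips. By the growth bounds for $\zeta$ in Section \ref{sec:def}, we may move the line in the definition of $b$ to $\Re w=1$, and $B(1+i\tau)$ is a Schwartz function of $\tau$. Hence $\int_0^\infty x^{i\tau}b(x)dx=B(1+i\tau)$. As $B(1)=1$, the function $b$ is the density of a random variable $V_0$.

The duplication formula for $\Gamma$ turns \eqref{eq:M} into $M(s)=(2\sqrt\pi)^s\,\Gamma(1+s/2)\,2\xi(1+s)/(1+s)$. Thus, for imaginary $s$,
\[
\frac{M(s)}{M(cs)}=(2\sqrt\pi)^s\,\frac{\Gamma(1+s/2)}{\Gamma(1+cs)}\,B(1+s).
\]
Let $V_1$ be the positive stable variable with $\E e^{-tV_1}=\exp(-t^{2c})$, so that $V_1=1$ if $c=1/2$. It satisfies $\E V_1^{-cs}=\Gamma(1+s/2)/\Gamma(1+cs)$. With $T,V_0,V_1$ independent, take $V=2\sqrt\pi\,V_0V_1^{-c}$.
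\end{proof}

\begin{lemma}\label{lem:int}
If $0<c\le1/2$, then $\int_0^{13}|\Delta(it)|\,dt\le0.36$. If $0<c\le1-\Theta-10^{-4}$, then also $\int_{13}^\infty|\Delta(it)|\,dt\le0.13$.
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:xi}. By parts a) and c), for $0<t\le13$,
\[
|\Delta(it)|\le|2\xi(it/c)|\ \frac{\omega(t)}{t}\ \Psi\big(t\sqrt{1+t^2}\big).
\]
The function $\Psi$ is convex, with $\Psi(0)=0$, $\Psi(36.5)<1.6$, $\Psi(101)<27$ and $\Psi(170)<11000$. On $[0,6]$ we use $|2\xi|\le1$ and $\Psi(v)\le0.044v$. This interval contributes at most
\[
0.044\sqrt2\int_0^\infty(1+t^2)e^{-\pi t/4}dt=0.044\sqrt2\,\Big(\frac4\pi+\frac{128}{\pi^3}\Big)<0.337 .
\]
For $t\ge6$ we have $\omega(t)/t\le1.44e^{-\pi t/4}$. By part b), $|2\xi(it/c)|$ is at most $0.041$ for $t\ge6$ and at most $0.0003$ for $t\ge10$. So $[6,10]$ and $[10,13]$ contribute at most
\[
0.041\cdot1.44\cdot27\cdot\tfrac4\pi e^{-3\pi/2}<0.019
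\quad\text{and}\quad
0.0003\cdot1.44\cdot11000\cdot\tfrac4\pi e^{-5\pi/2}<0.003 .
\]
This proves the first bound.

For $t\ge13$ we use $|\xi(\sigma)-\xi(\sigma+it)|\le1$, part a), part b) with $\tau=2t$, and part d) with $\delta=10^{-4}$. The powers of $t$ cancel, and since $2^{5/2}\cdot2\cdot4.2<48$,
\begin{equation}\label{eq:tail}
|\Delta(it)|\le48\,e^L\,(t/13)^{L/2}\,e^{-\pi t/2}.
\end{equation}
Here $e^L=15000^{3/2}<1.84\cdot10^6$ and $\pi/2-L/26>1$. As $t/13\le e^{(t-13)/13}$, the integral of \eqref{eq:tail} over $[13,\infty)$ is at most $48e^Le^{-13\pi/2}$. This is less than $0.13$, because $e^{-13\pi/2}<1.36\cdot10^{-9}$.
\end{proof}

\section{Main results}\label{sec:main}

We begin by reducing the question, which concerns all pairs of systems, to a property of the single variable $T$. In the usual terminology, condition (iv) says that the law of $\log T$ is $c$-decomposable.

\begin{theorem}\label{th:crit}
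For $c>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $c$ preserves $\le_{rh}$.
\item[(ii)] $c$ preserves $\le_{st}$.
\item[(iii)] For all $n,\lambda,\theta$, if $X^\lambda_{n:n}(1)\le_{lr}X^\theta_{n:n}(1)$ then $X^\lambda_{n:n}(c)\le_{rh}X^\theta_{n:n}(c)$.
\item[(iv)] $T\overset{d}{=}T^cV$ for some positive random variable $V$ independent of $T$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (iv). Then $u(x^c)=\Prob(T^cV>x^c)$. This gives the first identity below, and integration against $dx/x$ gives the second:
\[
u(x^c)=\E\,u(xV^{-1/c}),\qquad \varphi(x^c)=c\,\E\,\varphi(xV^{-1/c}).
\]
By \eqref{eq:model}, the inequality at time $t$ that defines either order at shape $c$ is obtained by averaging the corresponding inequality at shape $1$ over the times $tV^{-1/c}$. So (i) and (ii) hold. Clearly (i) implies (iii). It remains to deduce (iv) from (iii), and from (ii).

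An integer-valued step function with compact support can be written, except at its jumps, as
\[
S(a)=\#\{i:\log\theta_i\le a\}-\#\{i:\log\lambda_i\le a\}.
\]
Here the $\log\theta_i$ are the upward jumps and the $\log\lambda_i$ the downward jumps, listed with multiplicity, and the two lists have the same length. Then $\int S(a)e^a\,da=\sum(\lambda_i-\theta_i)$ and, for $t=e^y$ and any $\alpha>0$,
\begin{align}
\sum_iu\big((\theta_it)^\alpha\big)-\sum_iu\big((\lambda_it)^\alpha\big)&=\alpha\int S(a)\,k\big(\alpha(y+a)\big)\,da,\label{eq:Sk}\\
\sum_i\varphi\big((\theta_it)^\alpha\big)-\sum_i\varphi\big((\lambda_it)^\alpha\big)&=\alpha\int S(a)\,U\big(\alpha(y+a)\big)\,da.\label{eq:SU}
\end{align}

Fix $\eta>0$. By Stirling's formula and the growth bounds for $\zeta$, the function $1/M(i\tau)$ and each of its derivatives are $O(e^{2|\tau|})$. So there is a real Schwartz function $N$ with
\[
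\int e^{-i\tau a}N(a)\,da=\frac{e^{-\eta\tau^2/2}}{M(i\tau)} .
\]
Since $\int e^{i\tau y}k(y)dy=M(i\tau)$, the function $N\star k$ is the centred normal density with variance $\eta$. Integration by parts gives $N'\star U=N\star k$. Put
\[
p(y)=c\int N(a)\,k\big(c(y+a)\big)\,da=\int N'(a)\,U\big(c(y+a)\big)\,da .
\]
We claim that $p\ge0$ under either hypothesis.

Assume (iii), and let $S$ be one of the step functions given by Lemma \ref{lem:step} for $N$ and $K=k$. A positive integer multiple of $S$ corresponds to a pair $\lambda,\theta$ that satisfies the hypotheses of Lemma \ref{lem:rep}. A further multiple therefore corresponds to a pair ordered by $\le_{lr}$ at shape $1$. By (iii) and \eqref{eq:Sk}, $\int S(a)k(c(y+a))da\ge0$. As $k$ is bounded, letting $S\to N$ in $L^1$ gives $p\ge0$.

Assume (ii), and apply Lemma \ref{lem:step} to $N'$ and $K=U$. By \eqref{eq:SU}, a positive integer multiple of $S$ corresponds to a pair ordered by $\le_{st}$ at shape $1$, and hence at shape $c$. Letting $S\to N'$ gives $p\ge0$ again.

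Now $\int e^{i\tau y}p(y)dy=e^{-\eta\tau^2/2}M(i\tau/c)/M(i\tau)$, so the right side is a characteristic function. Let $\eta\to0$ and replace $\tau$ by $c\tau$. By L\'evy's continuity theorem, $M(i\tau)/M(ic\tau)$ is the characteristic function of some random variable $\log V$. This is (iv).
\end{proof}

We can now show that any reduction of the shape by slightly more than half preserves both orders.

\begin{theorem}\label{th:pos}
Every $c$ with $0<c\le1-\Theta-10^{-4}$ preserves $\le_{st}$ and $\le_{rh}$. Hence, by Theorem \ref{th:RH}, if $\le_*$ is either of these orders, then for all $n$ and all $\lambda,\theta\in(0,\infty)^n$,
\[
X^\lambda_{n:n}(\alpha)\le_*X^\theta_{n:n}(\alpha)
\ \Longrightarrow\
X^\lambda_{n:n}(\alpha')\le_*X^\theta_{n:n}(\alpha')
\quad\text{for all }0<\alpha'\le0.4999\,\alpha .
\]
\end{theorem}

\begin{proof}
Since $\sigma\ge\Theta+10^{-4}$, the function $\Delta$ is holomorphic on the strip $0\le\Re z\le2c$. By Lemma \ref{lem:xi} d) and Stirling's formula, $A(z)/\xi(\sigma+z)$ grows at most polynomially there, so $\Delta$ decays exponentially. We may thus move the line in $I(x)$ to $\Re z=0$. By Lemma \ref{lem:int} and conjugate symmetry,
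\[
|I(x)|\le\frac1\pi\int_0^\infty|\Delta(it)|\,dt\le\frac{0.49}{\pi}<0.21 .
\]
Parts a) and b) of Lemma \ref{lem:b} give $b\ge0$ on $(0,\infty)$. Part c) and Theorem \ref{th:crit} complete the proof.
\end{proof}

Unlike Theorem 4.1 of \citet{TK}, this result puts no condition on the scale parameters. The next theorem shows that $0.4999$ cannot be replaced by any number above $1/2$, and that information on the zeros is indispensable. Its proof does not use Theorem \ref{th:RH}.

\begin{theorem}\label{th:neg}
Let $\le_*$ be $\le_{st}$ or $\le_{rh}$.
\begin{itemize}
\item[a)] No $c>1/2$ other than $c=1$ preserves $\le_*$.
\item[b)] If $0<c_0\le1/2$ and every $c\in(0,c_0)$ preserves $\le_*$, then $\Theta\le1-c_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $c\neq1$ preserves $\le_*$, and let $V$ be as in Theorem \ref{th:crit}. If $c>1$, Stirling's formula gives $|\E V^{i\tau}|=|M(i\tau)/M(ic\tau)|\to\infty$, which is impossible. So $c<1$. For real $s>-1$ we have $\E T^s=\E T^{cs}\,\E V^s$, and hence $\E V^s<\infty$. Consequently
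\begin{equation}\label{eq:MV}
M(s)=M(cs)\,\E V^s,\qquad\Re s>-1 .
\end{equation}
Taking $s=(\rho-1)/c$, we find that
\begin{equation}\label{eq:zero}
\zeta\Big(1+\frac{\rho-1}{c}\Big)=0\quad\text{for every nontrivial zero $\rho$ with }\beta>1-c .
\end{equation}

If $1/2<c<1$, apply this to the first zero $\rho=\frac12+i\,14.13\ldots$. We get a zero with real part in $(0,\frac12)$ and height less than $29$. It is classical that there is none \citep[Chapter XV]{Tit}. This proves a).

Under the hypothesis of b), a zero with $\beta>1-c_0$ would satisfy \eqref{eq:zero} for all $c\in(1-\beta,c_0)$. Then $\zeta$ would vanish on a segment, which is absurd.
\end{proof}

\begin{corollary}\label{cor:set}
Let $\le_*$ be $\le_{st}$ or $\le_{rh}$, and let $1/2<c<1$. There exist $n,\lambda,\theta$ such that $X^\lambda_{n:n}(\alpha)\le_*X^\theta_{n:n}(\alpha)$ holds for $\alpha=1$ and for all $\alpha\le0.4999$, but not for $\alpha=c$. In the case of $\le_{rh}$, the pair can be chosen to satisfy $X^\lambda_{n:n}(1)\le_{lr}X^\theta_{n:n}(1)$.
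\end{corollary}

\begin{proof}
By Theorem \ref{th:neg}, statements (ii) and (iii) of Theorem \ref{th:crit} have counterexamples. Apply Theorem \ref{th:pos}, with $\Theta=1/2$, to them.
\end{proof}

So the shapes at which two given systems are ordered need not form an interval. The argument gives no bound on the number of components needed. For $\le_{rh}$, two are not enough. Indeed, if $n=2$ and the order holds at shape $1$, letting $t\to\infty$ and $t\to0$ in \eqref{eq:model} gives $\min\theta_i\le\min\lambda_i$ and $\theta_1+\theta_2\le\lambda_1+\lambda_2$. This is weak majorization, so Theorem 4.1 of \citet{TK} gives the order for all $\alpha\le1$.

We turn to the values $0.4999<c\le1/2$. Here the size of $\zeta'$ at the zeros enters, and we use Theorem \ref{th:RH} throughout. Part a) below adapts a classical way of deducing simplicity from positivity; compare \citet{Ing}.

\begin{theorem}\label{th:end}
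Let $\le_*$ be $\le_{st}$ or $\le_{rh}$.
\begin{itemize}
\item[a)] If $c=1/2$ preserves $\le_*$, or if every $c<1/2$ does, then every nontrivial zero $\rho=\frac12+i\gamma$ is simple, and
\[
|\zeta'(\rho)|\ge\frac{2\,|\zeta(1/2)|\,|\zeta(1+2i\gamma)|}{\sqrt{\cosh\pi\gamma}} .
\]
\item[b)] If all nontrivial zeros are simple and
\begin{equation}\label{eq:hyp}
\sum_{\gamma>0}\frac{\sqrt\gamma\;e^{-\pi\gamma/2}}{|\zeta'(\rho)|}\le\frac1{150},
\end{equation}
then $c$ preserves $\le_*$ if and only if $c\le1/2$ or $c=1$. These hypotheses hold if $|\zeta'(\rho)|\ge e^{-|\gamma|}$ for all $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
a) By L\'evy's continuity theorem, the set of $c$ for which $M(i\tau)/M(ic\tau)$ is a characteristic function is closed in $(0,\infty)$. So in both cases \eqref{eq:MV} holds with $c=1/2$. Take $s=2\rho-2+\varepsilon$ with $\varepsilon>0$. From $|\E V^s|\le\E V^{-1+\varepsilon}$ we get
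\[
\big|M(\rho-1+\tfrac\varepsilon2)\big|\ \ge\ |M(2\rho-2+\varepsilon)|\ \frac{M(-\frac12+\frac\varepsilon2)}{M(-1+\varepsilon)} .
\]
Now $M(\rho-1)=0$ and $M(-1+\varepsilon)\sim1/(2\varepsilon)$. Dividing by $\varepsilon/2$ and letting $\varepsilon\to0$ gives
\[
|M'(\rho-1)|\ge4\,|M(2\rho-2)|\,M(-\tfrac12).
\]
By \eqref{eq:M} and the functional equation of $\zeta$, we have $M(-\frac12)=\frac12\sqrt\pi\,|\zeta(\frac12)|$ and
\[
|M'(\rho-1)|=|\rho-1|\sqrt{\frac{\pi}{\cosh\pi\gamma}}\ |\zeta'(\rho)|,\qquad
|M(2\rho-2)|=|\rho-1|\,\frac{|\zeta(1+2i\gamma)|}{\cosh\pi\gamma}.
\]
The inequality follows, and its right side is positive.

b) By Theorems \ref{th:crit}--\ref{th:neg} and Lemma \ref{lem:b}, it suffices to show that $|I(x)|\le0.21$ when $0.4999\le c\le1/2$ and $\pi x^2\le2$. Move the line in $I(x)$ to the polygonal path through
\[
-c-i\infty,\quad -c-13i,\quad -13i,\quad 13i,\quad -c+13i,\quad -c+i\infty .
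\]
This is legitimate by \eqref{eq:fA} and the decay of $\xi(z/c)$, because there are heights tending to infinity on which $1/\zeta(s)$ is polynomially bounded, uniformly in $-1\le\Re s\le2$ \citep[Theorem 9.7]{Tit}. The poles crossed are the points $\rho-\sigma$. At these points and on the new path we have $-c\le\Re z\le0$. Hence $|x^{-z/c}|\le1$, since $x<1$. Also $|A(z)|\le2\omega(|\Im z|)$, by Lemma \ref{lem:xi} a) and the bounds $0.88\le\Gamma\le1$ on $[1,\frac32]$.

On the horizontal pieces, Lemma \ref{lem:xi} b) and c) give
\[
|\Delta(z)|\le26^{5/2}e^{-13\pi/2}\cdot\tfrac1{13}\cdot2\omega(13)\,\Psi(170)<10^{-5}.
\]
On the ray $z=-c+it$, $t\ge13$, we have $|\xi(\sigma+z)|=|\xi(2c+it)|$. So Lemma \ref{lem:xi} d) applies with $\delta=0.4$, for which $L<2$. As in \eqref{eq:tail}, we get $|\Delta(z)|\le96e^2(t/13)e^{-\pi t/2}$, whose integral over the ray is less than $10^{-5}$. Together with the first bound of Lemma \ref{lem:int}, this shows that the path contributes at most $(0.36+2\cdot10^{-5})/\pi<0.115$ to $|I(x)|$.

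By \eqref{eq:fA}, Lemma \ref{lem:xi} b) and $\kappa\ge1$, the residue at $\rho-\sigma$ has modulus at most
\[
\frac{|2\xi((\rho-\sigma)/c)|}{\kappa\,|\rho-\sigma|\,|\rho-1|\,|\zeta'(\rho)|}
\le\frac{2^{5/2}\sqrt{|\gamma|}\,e^{-\pi|\gamma|/2}}{|\zeta'(\rho)|}.
\]
By \eqref{eq:hyp}, the residues contribute at most $2^{7/2}/150<0.076$. Thus $|I(x)|<0.21$.

Finally, $\gamma^{5/2}e^{-(\pi/2-1)\gamma}$ decreases for $\gamma\ge14$ and is less than $0.25$ at $14$. If $|\zeta'(\rho)|\ge e^{-|\gamma|}$, then by \eqref{eq:sumg} the sum in \eqref{eq:hyp} is at most $0.25\cdot0.0233<1/150$.
\end{proof}

It remains to consider the hazard rate and likelihood ratio orders. No reduction of the shape preserves them, even when each system has only two types of components. In particular, the majorization hypothesis in Theorem 4.7 of \citet{TK} cannot be replaced by the likelihood ratio order of the exponential systems.

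\begin{theorem}\label{th:lr}
There is a constant $C>0$ with the following property. Let $0<c<1$, $n=2m$, $\delta=C/m$, and
\[
\lambda=(\underbrace{1+\delta,\ldots,1+\delta}_{m},\underbrace{3,\ldots,3}_{m}),\qquad
\theta=(\underbrace{1,\ldots,1}_{m},\underbrace{2,\ldots,2}_{m}).
\]
Then, for all large $m$,
\[
X^\lambda_{n:n}(1)\le_{lr}X^\theta_{n:n}(1)\qquad\text{but}\qquad X^\lambda_{n:n}(c)\nleq_{hr}X^\theta_{n:n}(c).
\]
Hence no $c\in(0,1)$ preserves $\le_{hr}$ or $\le_{lr}$.
\end{theorem}

\begin{proof}
Let $0\le\delta\le1$, and let $r_\lambda,r_\theta$ be the reverse hazard rates of the two-component exponential systems with rates $(1+\delta,3)$ and $(1,2)$. We claim that there are $C_1,C_2>0$, independent of $\delta$, such that for all $t>0$,
\[
r_\theta(t)-r_\lambda(t)\ge C_1e^{-2t},\qquad\big(\log(r_\theta/r_\lambda)\big)'(t)\ge\delta-C_2e^{-t}.
\]
For the first bound, $r_\theta-r_\lambda\ge(u(2t)-u(3t))/t$. The product of the right side with $e^{2t}$ is positive and has positive limits at $0$ and $\infty$. For the second, $-(\log r_\lambda)'$ is a weighted average of the numbers $\lambda_i/(1-e^{-\lambda_it})$, so it is at least $1+\delta$. In the same way, $-(\log r_\theta)'=1+O(e^{-t})$ for $t\ge1$. On $(0,1]$, the function $(\log(r_\theta/r_\lambda))'$ is bounded uniformly in $\delta$, by \eqref{eq:model}. This proves the claim.

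By \eqref{eq:logder}, the logarithmic derivative of the density ratio at shape $1$ is at least $mC_1e^{-2t}-C_2e^{-t}+\delta$. This is a perfect square when $\delta=C/m$ with $C=C_2^2/(4C_1)$. So the likelihood ratio order holds for $m\ge C$.

At shape $c$, put $x=t^c$. The survival functions are $1-e^{-m\Phi_\lambda(x)}$ and $1-e^{-m\Phi_\theta(x)}$, where
\[
\Phi_\lambda(x)=\varphi\big((1+\delta)^cx\big)+\varphi(3^cx),\qquad\Phi_\theta(x)=\varphi(x)+\varphi(2^cx).
\]
Let $d=2^c-1\in(0,1)$, fix $p$ with $1<p<1/d$, and take $x=p\log m+j$ with $j\in\{0,1\}$. As $m\to\infty$, each of $\delta x$, $e^{-x}$ and $e^{-(3^c-1)x}$ is $o(e^{-dx})$. Therefore
\[
e^x\Phi_\lambda(x)=1+o(e^{-dx}),\qquad e^x\Phi_\theta(x)=1+e^{-dx}+o(e^{-dx}).
\]
Since $me^{-x}\to0$ and $u(0+)=1$,
\[
\log\frac{1-e^{-m\Phi_\theta(x)}}{1-e^{-m\Phi_\lambda(x)}}
=\int_{m\Phi_\lambda(x)}^{m\Phi_\theta(x)}u(y)\,\frac{dy}{y}
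=(1+o(1))\,m^{-dp}\,e^{-dj}.
\]
For large $m$ this is smaller at $j=1$ than at $j=0$, so the hazard rate order fails. The last assertion follows because $\le_{lr}$ implies $\le_{hr}$.
\end{proof}

\end{document}
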